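\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bb}{{\bf b}}
\newcommand{\bg}{{\bf g}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bV}{{\bf V}}
\newcommand{\bX}{{\bf X}}
\newcommand{\bG}{{\bf G}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Dt}{{\Delta t}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cW}{{\mathcal W}}
\newcommand{\Gb}{\overline{\Gamma}}
\newcommand{\SM}[1]{{\bf SM}\S\ref{#1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
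\newtheorem{remark}[theorem]{Remark}

\title{How Many Time Scales Does a Recurrent Network Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Long Expressive Memory (LEM) rests on the idea that many time scales let a recurrent network be expressive and gradient stable at once. We determine what each time scale is worth. We measure gradients by $\Gamma$, the largest sum of absolute partial gradients of a hidden neuron with respect to the biases. Consider sequences of length $N$, weight norms $N^{o(1)}$, and gates that each stay within a factor $N^{o(1)}$ of one of $r$ time scales. For fixed $r$, every such LEM that carries a dependency over $N/2$ steps has $\Gamma\ge N^{1/(2r)-o(1)}$, whatever its width. A LEM of polylogarithmic width attains this exponent on a recall task. With a single scale, the optimal time step is $N^{-1/2}$. We also prove an approximation theorem with gradient control. It covers every bounded dynamical system of fixed dimension that is uniformly Lipschitz in its input sequence and polynomially sensitive to its state. A LEM of polynomial width with $r$ scales tracks such a system with $\Gamma\le N^{1/(2r-1)}\,\mathrm{polylog}\,N$. For this class, with polylogarithmic weights and gate ranges, $\Theta(\log N/\log\log N)$ time scales are necessary and sufficient for polylogarithmic $\Gamma$.
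\end{abstract}

\section{Introduction}

A recurrent model for long sequences has to meet two demands. An input must be able to influence the output many steps later, and the sensitivity of the model to its parameters must stay moderate. The conflict between them is the \emph{exploding and vanishing gradients problem} \citep{bengio,pascanu}. One of the oldest remedies is to let different neurons run on different \emph{time scales} \citep{mozer,elhihi}.

\citet{lem} built \emph{Long Expressive Memory} (LEM) on this remedy. They begin with a two-scale system of ODEs, argue that two scales may be too few, and pass to a model with many. They prove gradient bounds and approximation theorems for it, but the two kinds of result concern different networks. The proof of the gradient bound needs a time step $\Dt=O(1/N)$ for sequence length $N$. The approximating networks have $\Dt=1$ and come with no gradient bound.

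Two further questions arise from that paper. For $\Dt=N^{-s}$, balancing its estimates suggests $s=4/7$ (Remark E.3 there), while its experiments favor $s=1/2$. Moreover, trained LEMs use a wide range of scales even on data with no evident multiscale structure, and Appendix B.2 there leaves open why this helps.

These issues lead to one question: \emph{how small can the gradients of a recurrent network with $r$ time scales be, if it must remember and compute over $N$ steps?}

We answer it for the \emph{total gradient} $\Gamma$, the sum of the absolute values of the partial gradients of a hidden neuron. The idea behind the answer is as follows. A neuron with gate $\tau$ has natural lifetime $1/\tau$. It can be written in the shorter time $1/(\Gamma\tau)$, if its content is then amplified by $\Gamma$. With positive feedback it can hold its content for the longer time $\Gamma/\tau$. Either device produces gradients of size $\Gamma$. One scale thus bridges a factor $\Gamma^2$ in time, and $r$ scales bridge $\Gamma^{2r}$. We prove that width, nonlinearity and feedback between scales cannot improve this exponent. For networks whose weight norms and gate ranges are $N^{o(1)}$ (Section~\ref{sec:lem}), we show the following in Section~\ref{sec:rig}:
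\begin{itemize}
\item every dependency of constant strength over $N/2$ steps forces $\Gamma\ge N^{1/(2r)-o(1)}$, at any width;
\item this exponent is attained on a recall task for every fixed $r$, and for $r=1$ it is attained only at $s=1/2$; and
\item a LEM of polynomial width approximates any bounded system of fixed dimension, uniformly Lipschitz in its inputs and polynomially sensitive to its state, with $\Gamma\le N^{1/(2r-1)}\,\mathrm{polylog}\,N$.
\end{itemize}
Hence each additional time scale lowers the best achievable gradient by a power of $N$, even when the task is to remember a single number. Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:disc} discusses limitations. The proofs are in the Supplementary Material ({\bf SM}).

\section{Long Expressive Memory and its time scales}
\label{sec:lem}

Let $\sigma=\tanh$, and let $\hat\sigma$ be the logistic function. Given inputs $\bu_1,\dots,\bu_N$ and initial states $\bz_0=\by_0=0\in\R^d$, LEM computes
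\begin{equation}
\label{eq:lem}
\begin{aligned}
\bg^z_n&=\Dt\,\hat\sigma(\bW_1\by_{n-1}+\bV_1\bu_n+\bb_1),\qquad
\bg^y_n=\Dt\,\hat\sigma(\bW_2\by_{n-1}+\bV_2\bu_n+\bb_2),\\
\bz_n&=(1-\bg^z_n)\odot\bz_{n-1}+\bg^z_n\odot\sigma(\bW_z\by_{n-1}+\bV_z\bu_n+\bb_z),\\
\by_n&=(1-\bg^y_n)\odot\by_{n-1}+\bg^y_n\odot\sigma(\bW_y\bz_n+\bV_y\bu_n+\bb_y),
\end{aligned}
\end{equation}
with scalar output $\omega_n=\cW\by_n$. The $2d$ entries of $\bX_n=(\bz_n,\by_n)$ are the \emph{neurons}, and $g_i(n)$ is the gate of neuron $i$ at step $n$. We assume that all gates lie in $(0,1]$, which is automatic for $\Dt\le1$. All neurons then stay in $[-1,1]$.

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm. Inputs satisfy $\|\bu_n\|\le1$. The number $\eta\ge1$ bounds the norms of $\bW_{1,2,z,y}$, $\bV_{1,2,z,y}$ and $\cW$. Biases are unrestricted. Below, $\cU$ is a set of input sequences.

\begin{definition}
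A LEM has \emph{$r$ time scales with spread $\rho\ge1$} on $\cU$ if there are $1\ge\tau_1>\dots>\tau_r>0$ and an index $j(i)$ for each neuron $i$ such that
\[
\tau_{j(i)}/\rho\le g_i(n)\le\tau_{j(i)}\qquad\text{for all $n\le N$ and all inputs in $\cU$.}
\]
\end{definition}

The two-scale model of \citet{lem} has $r=2$ and $\rho=1$. Any LEM with $\Dt\le1$ and gate weights $\bW_{1,2},\bV_{1,2}$ of norm at most $\gamma$ has spread at most $e^{4\gamma}$, with one scale for each distinct gate bias. If the gate biases are bounded as well, it has the single scale $\Dt$ with bounded spread.

Let $\bb^{(k)}\in\R^{4d}$ be the copy of $(\bb_1,\bb_2,\bb_z,\bb_y)$ used at step $k$. The \emph{partial gradients} are $\bG_{n,k}=\partial\bX_n/\partial\bb^{(k)}$. Backpropagation through time adds them over $k$.

\begin{definition}
The \emph{total gradient} on $\cU$ is
\[
\Gamma=\sup_{\bu\in\cU}\ \max_{n\le N}\ \max_{i\le 2d}\ \sum_{k\le n}\sum_{j\le 4d}\big|(\bG_{n,k})_{ij}\big|,\qquad\text{and}\qquad \Gb=1+\Gamma .
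\]
\end{definition}

Absolute sums over $k$ are what the proof of Proposition 4.2 of \citet{lem} controls. We also sum over $j$, since otherwise the gradient could be diluted by duplicating neurons. Equivalently, $\Gamma$ is the largest first-order amplification of bounded errors in the pre-activations. If every step has its own trainable bias, as with learned positional embeddings, then $\Gamma$ is the $\ell^1$ norm of an ordinary parameter gradient.

Finally, $A\lesssim B$ means $A\le B(\log N)^C$ for large $N$, where $C$ depends only on the quantities declared fixed.

\section{Related Work}
\label{sec:rel}

\citet{bengio} showed that robust latching in an attractor makes gradients vanish. The closest work to ours is that of \citet{zucchet}. They show for linear recurrences that parameter sensitivity diverges as memory lengthens, and they explain how normalization and gating counter this. \citet{li} and \citet{wang} prove a \emph{curse of memory} in approximation, for linear and nonlinear RNNs respectively. \citet{song} finds the number of linear modes needed for power-law memory, and treats nonlinear recurrences under uniform contraction. \citet{livi} and \citet{livibianchi} link the spectrum of time scales to the reach of learning, within a stochastic model of late training. We know of no earlier bound on gradients in terms of the number of time scales that holds for nonlinear networks of any width.

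Hierarchies of time scales appear in \citet{mozer}, \citet{elhihi}, \citet{koutnik} and \citet{tallec}. \citet{chang} analyze dilated networks through path lengths in the computational graph. Our lower bound allows arbitrary connections among all neurons at every step. Approximation uniformly in time is known under fading memory or incremental stability \citep{grigoryeva,hanson}. Our approximation theorem has a finite horizon, allows systems that never forget, and bounds the gradients of the approximating network.

Several of our tools are classical. Deducing decay from bounded-input bounded-output stability goes back to \citet{perron}, and separating fast subsystems is standard in singular perturbation theory \citep{khalil}. Our constructions use feedback integrators \citep{seung}, amplifying chains \citep{ganguli}, transfer from fast to slow variables \citep{benna}, and populations of neurons that represent one variable \citep{eliasmith}. They also use the extension formula of \citet{mcshane} and the parallel evaluation of automata \citep{ladner}.

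\section{Rigorous Analysis of Time Scales}
\label{sec:rig}

\paragraph{Gradients that do not explode must vanish.}
Our first result, proved in \SM{app:lower}, bounds each long-range partial gradient by the total gradient. It holds along every single input sequence, and it assumes neither contraction nor separation of the scales.

\begin{theorem}
\label{thm:lower}
Consider a LEM \eqref{eq:lem} of any width and an input in $\cU$. Let $1\le k<n\le N$ and $t=n-k$.
\begin{enumerate}
\item[(a)] If the LEM has $r$ time scales with spread $\rho$, then
\[
\|\bG_{n,k}\|\le\frac{\big(7000\,\rho\,\eta^4\,\Gb^2\big)^r}{t}.
\]
\item[(b)] If it has any number of time scales with spread $\rho$, then
\[
\|\bG_{n,k}\|\le6\eta\kappa\,t^{-1/\kappa},\qquad\kappa=9\rho\eta^2\Gb .
\]
\item[(c)] Let $0<a'<a\le1$. If the gate of each neuron is either always at least $a$ or always at most $a'$, then
\[
\|\bG_{n,k}\|\le5000\,\eta^5\,\Gb^3\Big(\frac{a'}{a}+2^{-at/(40\eta^2\Gb)}\Big).
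\]
\end{enumerate}
\end{theorem}

We say that a LEM \emph{carries a long-term dependency of strength $\theta$} if $\cU$ contains a line segment of inputs that differ only at one step $k$, and the outputs for its two endpoints differ by at least $\theta$ at some step $n\ge k+N/2$.

\begin{corollary}
\label{cor:lower}
Fix $\theta>0$. Consider LEMs that carry a long-term dependency of strength $\theta$ and have $r$ time scales with spread $\rho$. As $N\to\infty$:
\begin{enumerate}
\item[(i)] If $r$ is fixed and $\eta,\rho=N^{o(1)}$, then $\Gamma\ge N^{1/(2r)-o(1)}$.
\item[(ii)] If moreover $r=1$ and $\tau_1=N^{-s+o(1)}$, then $\Gamma\ge N^{\max(s,1-s)-o(1)}$.
\item[(iii)] If $\eta,\rho,\Gamma\lesssim1$, then $r=\Omega(\log N/\log\log N)$. Also, for some $Q\lesssim1$, every interval $[x/Q,x]$ with $Q/N\le x\le1$ meets one of the ranges $[\tau_j/\rho,\tau_j]$.
\item[(iv)] If $\eta,\rho=O(1)$, then $\Gamma=\Omega(\log N/\log\log N)$, however many scales there are.
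\end{enumerate}
\end{corollary}

Part (iii) says that the scales must fill the whole range from about $1/N$ to $1$ on a logarithmic axis. The task need not have any structure at the intermediate scales.

\paragraph{The exponent is sharp.}
In the \emph{recall task}, $\bu_n=(a_n,m_n)$ with values $a_n\in[0,1]$ and markers $m_n\in\{0,1\}$. Exactly one marker equals $1$, at an arbitrary step $k\le N/2$. The network must achieve $|\omega_N-a_k|\le\epsilon$. This is the adding problem of \citet{lstm} with one summand. We prove the following in \SM{app:recall}.

\begin{theorem}
\label{thm:recall}
Fix $r\ge1$ and $0<\epsilon<1/2$. For large $N$, the recall task is solved by a LEM with $d\lesssim1$, $\eta\lesssim1$ and constant gates $\tau_j=N^{-(2j-1)/(2r)}$, $1\le j\le r$, whose total gradient on the inputs of the task satisfies
\[
\Gamma\lesssim N^{1/(2r)}.
\]
\end{theorem}

Every solution of the task carries a long-term dependency of strength $1-2\epsilon$. So among LEMs with $r$ scales and $\eta,\rho=N^{o(1)}$, the optimal total gradient for recall is $N^{1/(2r)+o(1)}$. For $r=1$ the construction has $\Dt=2N^{-1/2}$, and Corollary~\ref{cor:lower}(ii) shows that no other exponent of $\Dt$ is optimal. This agrees with the value that \citet{lem} observed.

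\begin{remark}
\label{rem:gate}
The restriction on the spread cannot be dropped. Take one $\by$-neuron with no recurrent weights, gate $\hat\sigma((4m_n-2)\log N)$, candidate $\sigma(\epsilon a_n)$ and output weight $1/\epsilon$. It solves the recall task for large $N$ with $\Gamma\le3$, and its spread is about $N^2$. Thus one gate that opens and closes fully does the work of $\log N/\log\log N$ fixed scales.
\end{remark}

\paragraph{Universal approximation with stable gradients.}
Consider a dynamical system with a given initial state,
\begin{equation}
\label{eq:sys}
\phi_n=f(\phi_{n-1},\bu_n)\in[-1,1]^{d_h},\qquad o_n=o(\phi_n)\in[-1,1],\qquad \bu_n\in[0,1]^{d_u},
\end{equation}
where $f(\cdot,\bu)$ maps the cube to itself. The system may depend on $N$. We assume that its own gradients do not explode, in the following sense.
\begin{enumerate}
\item[(H1)] $|o_n(\bu)-o_n(\bu')|\le L\max_k\|\bu_k-\bu'_k\|$ for all inputs $\bu,\bu'$ and all $n\le N$.
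\item[(H2)] For every input and all $k\le n\le N$, the map $\phi_k\mapsto o_n$ is $N^p$-Lipschitz on the cube.
\end{enumerate}
A condition like (H1) is unavoidable, because the output of a LEM is $\eta^2\Gamma$-Lipschitz in the same norm.

The class contains fast-slow systems $\phi_n=f(\phi_{n-1},\psi_{n-1},\bu_n)$, $\psi_n=\psi_{n-1}+\tau g(\phi_n,\psi_{n-1},\bu_n)$ on the full slow horizon $N=O(1/\tau)$, provided that $f,g$ are Lipschitz, $f$ is a contraction in $\phi$, and the cube is invariant. This follows from Gr\"onwall's inequality. It also contains systems that never forget, such as the running maximum $\phi_n=\max(\phi_{n-1},u_n)$. Every finite automaton with transition function $\delta$ belongs to it, in the one-hot form $\phi_n(q')=\max_{\delta(q,a)=q'}\min(\phi_{n-1}(q),\bu_n(a))$. We prove the following in \SM{app:univ}.

\begin{theorem}
\label{thm:univ}
Fix $d_h,d_u,L,p$ and $\epsilon>0$. Let $N$ be large, and let $r\ge1$ be any integer with $N^{1/(2r-1)}\ge2$. For every system \eqref{eq:sys} satisfying (H1) and (H2), there is a LEM of width $N^{O(1)}$, with $\eta\lesssim1$ and $r$ time scales of spread $1$, such that on all input sequences
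\[
\max_{1\le n\le N}|\omega_n-o_n|\le\epsilon\qquad\text{and}\qquad\Gamma\lesssim N^{1/(2r-1)}.
\]
The implied constants do not depend on $r$ or on the system. The time scales depend only on $N$ and $r$.
\end{theorem}

The gradients of this network also detect the dependencies of the target. If changing $\bu_k$ changes $o_n$ by $\theta>2\epsilon$, then $\|\bG_{n,k}\|\ge(\theta-2\epsilon)/(2\eta^2)$ somewhere on the corresponding segment, whatever the lag; see \eqref{eq:mvt}.

Any approximation of the running maximum to accuracy $\epsilon<1/2$ carries a long-term dependency. Combining Theorem~\ref{thm:univ} with Corollary~\ref{cor:lower} therefore gives a hierarchy.

\begin{corollary}
Fix $d_h,d_u,L\ge1$, $p\ge0$ and $0<\epsilon<1/2$, and consider $\epsilon$-approximation of all systems satisfying (H1) and (H2).
\begin{enumerate}
\item[(i)] For fixed $r$ and $\eta,\rho=N^{o(1)}$, the optimal worst-case total gradient lies between $N^{1/(2r)-o(1)}$ and $N^{1/(2r-1)+o(1)}$. In particular, $r+1$ scales beat $r$ scales by a power of $N$.
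\item[(ii)] To achieve $\eta,\rho,\Gamma\lesssim1$, $\Theta(\log N/\log\log N)$ time scales are necessary and sufficient.
\end{enumerate}
\end{corollary}

\section{Discussion}
\label{sec:disc}

Multiscale models are usually motivated by multiscale data. Our results give a second reason for them, which needs no such structure. An input arrives in one step and may have to last for $N$ steps. Unless gates can vary over a polynomial range, keeping gradients small requires a ladder of time scales between these two durations. Once the ladder is present, one and the same LEM can approximate a general system in our class and have a polylogarithmic total gradient.

The results have three main limitations. First, the lower bounds concern absolute sums over all hidden neurons. Partial gradients of a shared parameter can cancel, and we do not bound their signed sum from below. Second, the exponent is exact for recall, but for tracking general systems a gap remains between $1/(2r)$ and $1/(2r-1)$. The network in Theorem~\ref{thm:univ} also stores its whole input, and we have not tried to minimize its width. Third, these are statements about which networks exist. We do not show that training finds them, and we report no experiments.

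\newpage
\appendix
\begin{center}
{\bf Supplementary Material}
\end{center}

\section{The linearized dynamics}
\label{app:lin}

Fix an input sequence, and perturb $\bb^{(n)}$ in the direction $\beta(n)\in\R^{4d}$. The first-order change of $\bX_n$ is $v(n)=\sum_{k\le n}\bG_{n,k}\beta(k)$. By the definition of $\Gamma$,
\begin{equation}
\label{eq:gain}
\|v(n)\|\le\Gamma\max_{k\le n}\|\beta(k)\|.
\end{equation}

Consider a neuron with state $x$, gate $g=\Dt\,\hat\sigma(A)$ and candidate $\sigma(C)$. Since $\hat\sigma'=\hat\sigma(1-\hat\sigma)$, differentiating \eqref{eq:lem} gives
\[
\delta x_n=(1-g)\,\delta x_{n-1}+g\Big[\sigma'(C)\,\delta C+(1-\hat\sigma(A))(\sigma(C)-x_{n-1})\,\delta A\Big].
\]
For sequences that start from zero, define
\begin{align*}
(\cD v)_i(n)&=\frac{v_i(n)-(1-g_i(n))\,v_i(n-1)}{g_i(n)},\\
(\cA v)(n)&=\big(\bW_1v^y(n-1),\ \bW_2v^y(n-1),\ \bW_zv^y(n-1),\ \bW_yv^z(n)\big),
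\end{align*}
where $v=(v^z,v^y)$. The linearized LEM is then
\begin{equation}
\label{eq:lin}
\cD v=\cB(\cA v+\beta),
\end{equation}
where $\cB$ acts at each step as a matrix of norm at most $3$.

Put $\cM=\cB\cA$. Then $(\cM v)(n)=M_0(n)v(n)+M_1(n)v(n-1)$, with $\|M_0(n)\|\le\eta$ and $\|M_1(n)\|\le3\eta$. The matrix $M_0$ only maps $\bz$-components to $\by$-components. Hence all linear equations below are explicit recursions and have unique solutions. We set
\[
\mu=4\eta,\qquad R=1+\eta\Gamma\le\eta\Gb,
\]
and record three facts.

\emph{Filter bounds.} The inverse $\cL=\cD^{-1}$ is given by $(\cL f)_i(n)=\sum_{s\le n}g_i(s)f_i(s)\prod_{s<s'\le n}(1-g_i(s'))$. Its coefficients are nonnegative and sum to at most one. Thus
\begin{equation}
\label{eq:filter}
|(\cL f)_i(n)|\le\max_{s\le n}|f_i(s)|,\qquad
|(\cL f)_i(n)|\le\Big(\max_s g_i(s)\Big)\sum_{s\le n}|f_i(s)|.
\end{equation}

\emph{Resolvent bound.} If $(\cD-\cM)w=f$, then $w-\cL f$ solves \eqref{eq:lin} with $\beta=\cA\cL f$. By \eqref{eq:gain},
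\begin{equation}
\label{eq:res}
\|w(n)\|\le R\max_{s\le n}\|(\cL f)(s)\|.
\end{equation}

\emph{Product rule.} For a scalar sequence $h$, direct substitution gives
\begin{equation}
\label{eq:prod}
\begin{aligned}
\big((\cD-\cM)(hw)\big)(n)={}&h(n)\big((\cD-\cM)w\big)(n)\\
&+\big(h(n)-h(n-1)\big)\Big[\operatorname{diag}\Big(\frac{1-g_i(n)}{g_i(n)}\Big)+M_1(n)\Big]w(n-1).
\end{aligned}
\end{equation}

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:lower}}
\label{app:lower}

Fix a vector $\beta$ with $\|\beta\|=1$. Relabel time so that step $k$ becomes step $0$, and let $v(s)=\bG_{k+s,k}\beta$ for $0\le s\le t$. All sequences vanish at negative times, and all sums over time stop at $t$. Then $(\cD-\cM)v=f_0$, where $f_0$ is supported at time $0$ and $\|f_0(0)\|\le3$. We have to bound $\|v(t)\|$.

\subsection{Part (a)}

\paragraph{Step 1: clusters of scales.}
Let $\Lambda=20\mu^2R^2$. Cut the list $\tau_1>\dots>\tau_r$ between $j$ and $j+1$ whenever $\tau_{j+1}\le\tau_j/(\rho\Lambda)$. Number the resulting clusters $c=1,\dots,q$ from fast to slow. Suppose that cluster $c$ contains $r_c$ scales. Let $\bar a_c$ be its largest scale, and let $a_c$ be its smallest scale divided by $\rho$. Its gates lie in $[a_c,\bar a_c]$, and
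\begin{equation}
\label{eq:cluster}
\bar a_c/a_c\le\rho(\rho\Lambda)^{r_c-1},\qquad \bar a_{c+1}\le a_c/\Lambda,
\end{equation}
with $\bar a_{q+1}=0$. Put $\ell_c=\lceil4\mu R/a_c\rceil$. Then $\ell_c\le5\mu R/a_c$ and $\ell_{c+1}\ge2\ell_c$.

\paragraph{Step 2: adding one cluster at a time.}
Let $P_c$ be the coordinate projection onto the neurons of clusters $1,\dots,c$, with $P_0=0$. Let $v_c$ solve $(\cD-P_c\cM)v_c=P_cf_0$. Then $v_c=P_cv_c$, $v_0=0$ and $v_q=v$. The difference $w_c=v_c-v_{c-1}$ satisfies
\begin{equation}
\label{eq:wc}
(\cD-P_c\cM)w_c=f_c,\qquad f_c:=(P_c-P_{c-1})(f_0+\cM v_{c-1}).
\end{equation}
The forcing $f_c$ acts only on cluster $c$.

\paragraph{Step 3: each difference decays.}
Fix $c$ and a time $n$. Write $\ell=\ell_c$ and $m=\max_{n-\ell\le s\le n}\|w_c(s)\|$. Apply \eqref{eq:prod} with $h(s)=\max(0,1-(n-s)/\ell)$ for $s\le n$. By \eqref{eq:wc},
\[
(\cD-\cM)(hw_c)=hf_c-h(I-P_c)\cM w_c+e,
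\]
where $e$ is the last term of \eqref{eq:prod}. Up to time $n$, all three terms are supported on $n-\ell<s\le n$. We bound their images under $\cL$ by \eqref{eq:filter}.
\begin{itemize}
\item The first term acts on gates at most $\bar a_c$. Its image is at most $\bar a_c\sum_{n-\ell<s\le n}\|f_c(s)\|$.
\item The second acts on gates at most $\bar a_{c+1}$. Its image is at most $\bar a_{c+1}\ell\mu m\le5\mu^2Rm/\Lambda=m/(4R)$.
\item Since $w_c$ is supported on gates at least $a_c$, the third is at most $(1/a_c+3\eta)m/\ell\le\mu m/(a_c\ell)\le m/(4R)$. So is its image.
\end{itemize}
As $h(n)=1$, the bound \eqref{eq:res} yields
\begin{equation}
\label{eq:window}
\|w_c(n)\|\le\frac12\max_{n-\ell\le s\le n}\|w_c(s)\|+R\,\bar a_c\sum_{n-\ell<s\le n}\|f_c(s)\|.
\end{equation}

Define $\varphi_c=\sum_s2^{s/(2\ell_c)}\|f_c(s)\|$ and $Y=\max_n2^{n/(2\ell_c)}\|w_c(n)\|$. Multiplying \eqref{eq:window} by $2^{n/(2\ell_c)}$ gives $Y\le Y/\sqrt2+\sqrt2R\bar a_c\varphi_c$. Therefore
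\begin{equation}
\label{eq:decay}
\|w_c(n)\|\le5R\,\bar a_c\,\varphi_c\,2^{-n/(2\ell_c)}.
\end{equation}

\paragraph{Step 4: induction over clusters.}
Set $H_c=20\Lambda\,\bar a_c/a_c$. Let $c'>c$, so that $\ell_{c'}\ge2\ell_c$. Using \eqref{eq:decay} and $1-2^{-x}\ge x/2$ on $[0,1]$, we obtain
\[
\sum_n2^{n/(2\ell_{c'})}\|w_c(n)\|\le5R\bar a_c\varphi_c\sum_{n\ge0}2^{-n/(4\ell_c)}\le40R\bar a_c\ell_c\varphi_c\le\frac{H_c\varphi_c}{2\mu}.
\]
Applying $\cM$ increases such a weighted sum by a factor of at most $2\mu$. Since $v_{c'-1}=\sum_{c<c'}w_c$, the definition of $f_{c'}$ gives
\[
\varphi_{c'}\le3+\sum_{c<c'}H_c\varphi_c .
\]
By \eqref{eq:cluster}, $1+H_c\le(21\rho\Lambda)^{r_c}$. Induction on $c'$ now shows that
\[
3+\sum_{c\le q}H_c\varphi_c\le3\prod_{c\le q}(1+H_c)\le3(21\rho\Lambda)^r .
\]
Finally, $t\,2^{-t/(2\ell_c)}\le2\ell_c$. So \eqref{eq:decay} gives $t\|w_c(t)\|\le10R\bar a_c\ell_c\varphi_c\le H_c\varphi_c/(8\mu)$. Summing over $c$, we get $t\|v(t)\|\le(21\rho\Lambda)^r$. Since $21\Lambda\le6720\,\eta^4\Gb^2$, part (a) follows. \qed

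\subsection{Part (b)}

Let $S_n=3+\mu\sum_{s\le n}\|v(s)\|$. From $v=\cL(f_0+\cM v)$ and \eqref{eq:filter}, we have $|v_i(n)|\le\tau_{j(i)}S_n$.

Define $h(n)=0$ for $n\le0$ and $h(n)=h(n-1)+1/S_{n-1}$ for $n\ge1$. Then $hf_0=0$. The last term of \eqref{eq:prod}, with $w=v$, has norm at most
\[
\frac{\rho S_{n-1}+3\eta\|v(n-1)\|}{S_{n-1}}\le2\rho .
\]
Hence $h(n)\|v(n)\|\le2\rho R$, by \eqref{eq:filter} and \eqref{eq:res}. It follows that
\[
S_nh(n)-S_{n-1}h(n-1)=\mu\|v(n)\|h(n)+1\le2\rho\mu R+1\le\kappa,
\]
and so $S_nh(n)\le\kappa n$. For $n\ge1$ we deduce
\[
h(n+1)=h(n)+\frac1{S_n}\ge h(n)\Big(1+\frac1{\kappa n}\Big)\ge h(n)\Big(\frac{n+1}{n}\Big)^{1/\kappa}.
\]
Thus $h(t)\ge t^{1/\kappa}/S_0$. Since $\|v(0)\|\le3+3\eta$, we have $S_0\le27\eta^2$. We conclude that $\|v(t)\|\le54\rho\eta^2R\,t^{-1/\kappa}\le6\eta\kappa\,t^{-1/\kappa}$. \qed

\subsection{Part (c)}

Suppose first that $a'\le a/\Lambda$. Treat the neurons with gates at least $a$ as cluster $1$, with $a_1=a$ and $\bar a_1=1$. Treat the others as cluster $2$, with $\bar a_2=a'$. Steps 2 and 3 apply to $c=1$, and $\varphi_1\le3$. Hence
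\[
\|w_1(n)\|\le15R\,2^{-n/(2\ell_1)},\qquad\sum_n\|w_1(n)\|\le60R\ell_1\le300\mu R^2/a .
\]
The remainder $w_2=v-w_1$ solves $(\cD-\cM)w_2=(I-P_1)(f_0+\cM w_1)$. By \eqref{eq:filter} and \eqref{eq:res}, $\|w_2(t)\|\le Ra'(3+300\mu^2R^2/a)$. Altogether,
\[
\|v(t)\|\le303\mu^2R^3\big(a'/a+2^{-at/(10\mu R)}\big).
\]
If $a'>a/\Lambda$, this inequality holds as well, because $\|v(t)\|\le3R$ by \eqref{eq:res}. Inserting $\mu=4\eta$ and $R\le\eta\Gb$ proves (c). \qed

\subsection{Proof of Corollary \ref{cor:lower}}

Parametrize the segment by $[0,1]$. Moving along it changes the pre-activations at step $k$, at fixed previous state, as a bias perturbation of norm at most $2\eta$ would. So the derivative of $\omega_n$ is at most $2\eta^2\|\bG_{n,k}\|$ in absolute value. By the mean value theorem, some input on the segment has
\begin{equation}
\label{eq:mvt}
\|\bG_{n,k}\|\ge\theta/(2\eta^2).
\end{equation}
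We apply Theorem~\ref{thm:lower} to this input, with $t\ge N/2$.

Part (a) gives $(7000\rho\eta^4\Gb^2)^r\ge\theta N/(4\eta^2)$. This proves (i) and the first claim of (iii). If $[x/Q,x]$ meets none of the ranges, then (c) applies with $a=x$ and $a'=x/Q$, and $at\ge Q/2$. This contradicts \eqref{eq:mvt} when $Q$ is a large enough power of $\log N$, which completes (iii). Under the assumptions of (iv), part (b) gives $N^{1/\kappa}=O(\kappa)$, and the claim follows.

For (ii) there is a single cluster, and \eqref{eq:decay} gives
\[
\theta/(2\eta^2)\le15R\,\tau_1\,2^{-t\tau_1/(10\mu\rho R)}.
\]
This forces both $R\ge N^{s-o(1)}$ and $R\ge N^{1-s-o(1)}$. \qed

\section{From ideal networks to LEM}
\label{app:compile}

Both constructions are easier to describe with exact linear, quadratic and sine functions. We first show that LEM can imitate these at polylogarithmic cost.

An \emph{ideal network} has a $\bz$-layer and a $\by$-layer of \emph{units}. Unit $i$ has a constant gate $g_i\in(0,1]$, starts at zero, and evolves by
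\begin{equation}
\label{eq:ideal}
\xi_i(n)=(1-g_i)\,\xi_i(n-1)+g_i\big(F_i(n)+e_i(n)\big),\qquad
F_i(n)=\sum_l c_{il}\,s_{il}(n)\,\psi_{il}\big(p_{il}(n)\big).
\end{equation}
Each $\psi_{il}(p)$ is one of $p$, $p^2$ and $\sin p$. Each $p_{il}(n)$ is a fixed affine function of $\bu_n$ and of the other layer. As in \eqref{eq:lem}, the other layer is read at step $n-1$ by a $\bz$-unit and at step $n$ by a $\by$-unit. The \emph{switch} $s_{il}$ is identically one or, in the $\by$-layer only, the indicator of an interval of steps. The output is a multiple of one $\by$-unit.

The network runs with noise $e=0$. Its \emph{gain} is the supremum over $\cU$ of the operator norm of the derivative of $e\mapsto\xi$ at $e=0$, in the maximum norm over units and steps. We call the network \emph{light} if the following are all $\lesssim1$: the number of terms per unit, the $|c_{il}|$, the $\ell^1$ norms of the coefficients of the $p_{il}$, the output weight, and the states on inputs from $\cU$.

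\begin{lemma}
\label{lem:compile}
For a light ideal network with gain at most $K'\in[1,N^2]$, and $N$ large, there is a LEM whose output is within $1/N$ of the ideal output on $\cU$, with $\eta\lesssim1$ and $\Gamma\lesssim K'$. Its gates are constant and take the values $g_i$, and it uses $\lesssim1$ neurons per unit. If there are switches, it uses $O(N)$ further neurons with gate $1$.
\end{lemma}

\begin{proof}
Let $\delta=N^{-10}$.

\emph{The three functions.} We use Theorem 5.1 of \citet{trefethen}. Let $\Phi$ be analytic in the strip $|\operatorname{Im}x|<1$ and tend to zero uniformly there as $|x|\to\infty$. If the integral of $|\Phi|$ along every horizontal line in the strip is at most $I$, then
\[
\Big|h\sum_{j\in\mathbb Z}\Phi(jh)-\int_\R\Phi\Big|\le\frac{2I}{e^{2\pi/h}-1}.
\]
Take $\Phi(x)=w(x)\sigma'(p-x)$ with $w(x)=1$, $x$ or $\cos x$. Then $I=O(1+|p|)$, and the integrals are $2$, $2p$ and $\pi\cos p/\sinh(\pi/2)$.

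Given $1\le P_0\lesssim1$, choose $1/h=C\log N$ and keep the terms with $|jh|\le P_0+C\log N$, for a large constant $C$. Now integrate in $p$ from $0$. This approximates each of $p$, $p^2$ and $\sin p$ within $\delta$ in $C^1([-P_0,P_0])$ by a function
\[
\alpha_*\,\sigma(1)+\sum_j\alpha_j\,\sigma(p-jh).
\]
The number of terms and the sum of the absolute values of the coefficients are $\lesssim1$. We choose $P_0$ so large that $|p_{il}|\le P_0$ whenever all states are within $1$ of their ideal values.

\emph{Neurons.} Substitute these sums into $F_i$. Give each resulting $\tanh$ its own neuron, in the layer of unit $i$ and with gate $g_i$. These neurons share a gate. So the corresponding linear combination $\tilde\xi_i$ of their states obeys \eqref{eq:ideal}, with $F_i$ replaced by its approximation $\tilde F_i$. Other neurons and the output read $\tilde\xi_i$ through their weights, so $\eta\lesssim1$.

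To obtain the gates, set all gate weights to zero, take $\Dt$ equal to twice the largest gate, and choose $\bb_1,\bb_2$ accordingly. Pad the smaller layer with unconnected neurons.

\emph{Switches.} Let $J\lesssim1$ exceed all pre-activations above by a large multiple of $\log N$. Add clock neurons with gate $1$:
\[
z^1_n=\sigma(J/2),\qquad z^k_n=\sigma\big(J(y^{k-1}_{n-1}-\tfrac12)\big)\quad(2\le k\le N+1),\qquad y^k_n=\sigma(Jz^k_n).
\]
By induction, their pre-activations have absolute value at least $J/4$. Moreover, $z_n^k$ is within $2e^{-J/2}$ of $1$ for $n\ge k$, and of $-1$ for $1\le n<k$. Each link of this chain has derivative at most $4Je^{-J/2}\le1/2$. So the total gradient of a clock neuron is at most $6$.

The indicator of $k\le n<k'$ is approximated by $\tilde s=(z^k_n-z^{k'}_n)/2$. Replace each neuron of a switched term by two copies with half the outgoing weight. Add $J(1-\tilde s)$ to the pre-activation of one copy, and $-J(1-\tilde s)$ to that of the other. When the switch is on, the shift is negligible. When it is off, the copies saturate with opposite signs and their candidates cancel. Thus at every step $\tilde F_i-F_i$ is $\lesssim\delta$ in $C^1$, as a function of states within $1$ of their ideal values.

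\emph{Accuracy.} The difference $\tilde\xi-\xi$ solves the linearization of \eqref{eq:ideal} with a noise of size at most $P(\delta+E^2)$. Here $1\le P\lesssim1$, and $E\le1$ bounds the differences computed earlier. If $E\le2PK'\delta$, then $E^2\le\delta$, and the next difference is again at most $2PK'\delta$. By induction over the updates, this bound always holds. It gives the stated output error.

\emph{Gradient.} Along their respective trajectories, the derivatives of $\tilde F$ and $F$ therefore differ by $\lesssim K'\delta$, which is less than $1/(2K')$. By a Neumann series, the network with $\tilde F$ has gain at most $2K'$.

Now perturb the biases of the LEM by $\beta$, with $\|\beta(n)\|\le1$. By \eqref{eq:lin}, and including the effect of the clock, each neuron receives a forcing $\lesssim1$. So each unit receives a noise $\lesssim1$, and each $\tilde\xi_i$ changes by $\lesssim K'$ to first order. The change of a single neuron is $\cL$ applied to its forcing plus a combination of these changes with $\ell^1$ weight $\lesssim1$. By \eqref{eq:filter}, $\Gamma\lesssim K'$.
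\end{proof}

\section{Proof of Theorem \ref{thm:recall}}
\label{app:recall}

Let $K=N^{1/(2r)}$ and $T_i=K^i$, so that $\tau_j=1/T_{2j-1}$. We build an ideal network without switches, made of $2r$ linear blocks. Block $i$ stretches a pulse of duration $T_{i-1}$ to duration $T_i$. Between blocks we square the signal, which suppresses noise once the pulse has passed.

\paragraph{The blocks.}
Each block starts with a $\bz$-unit and ends with a $\by$-unit. Blocks $2j-1$ and $2j$ use the gate $\tau=\tau_j$.

An odd block $i=2j-1$ is a chain of $m=2\lceil\log_2K\rceil$ units in alternating layers. Each unit reads its predecessor with weight $K^{1/m}$, and the first reads the input of the block with this weight. Up to a shift, the impulse response of the block is $K$ times a convolution of $m$ geometric distributions with parameter $\tau$.

An even block $i=2j$ with input $p$ is the pair
\[
z_n=(1-\tau)z_{n-1}+\tau\big(\lambda y_{n-1}+p(n-1)\big),\qquad y_n=(1-\tau)y_{n-1}+\tau z_n .
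\]
Here $\lambda=1-1/K$ for $i<2r$, and $\lambda=1$ for $i=2r$. The impulse response is $\sum_{l\ge0}\lambda^l\gamma^{*(l+1)}$, where $\gamma$ is a probability distribution with mean at most $2/\tau$.

Let $k_i$ be the impulse response of block $i$. The blocks have three properties.
\begin{enumerate}
\item[(B1)] Every unit in block $i$ has a nonnegative impulse response bounded by $1/T_{i-1}$. For odd $i$, the bound is $K\tau$. For even $i$, $\max(z,y)$ equals $\tau$ just after the impulse and does not increase later.
\item[(B2)] For $i<2r$, the kernel $k_i$ has sum $K$, and the distribution $k_i/K$ has mean $\lesssim T_i$. This follows from the formulas above.
\item[(B3)] Noise bounded by $1$ inside a block moves its units by $\lesssim K$ during $N$ steps. The bound is $mK$ for odd $i$. For even $i<2r$ it is $2K$, by comparison with the steady state for constant noise. For $i=2r$ it is $2\tau N=2K$.
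\end{enumerate}

\paragraph{The network.}
Put $\nu=2^{2r-1}$. By Fej\'er's theorem, there is a trigonometric polynomial $\chi$ with values in $[0,1]$ such that $|\chi(a)^\nu-a|\le\epsilon/2$ on $[0,1]$. The input of block $1$ is
\[
p_0(n)=\chi(a_n)\sin(\pi m_n/2).
\]
This is a finite sum of sines of affine functions of $\bu_n$. On the task, it is an impulse of height $\chi(a_k)$ at the marked step. Block $i$ has output $q_i=k_i*p_{i-1}$, and the next block has input $p_i=q_i^2$.

\paragraph{The signal.}
Take an impulse of height $1$ at time $0$, and let the network run indefinitely. We claim that, for $0\le i<2r$,
\begin{equation}
\label{eq:pulse}
T_i\lesssim\sum_np_i(n)\lesssim T_i,\qquad\sum_nn\,p_i(n)\lesssim T_i^2 .
\end{equation}
This is clear for $i=0$. Assume it for $i-1$. By (B1), all states in block $i$ are $\lesssim1$. Under convolution, sums multiply and means add, so (B2) shows that $q_i$ satisfies the bounds \eqref{eq:pulse}. The upper bounds pass to $p_i$, because $p_i\lesssim q_i$. By Markov's inequality, half of the sum of $q_i$ lies in an interval of length $\lesssim T_i$. The Cauchy--Schwarz inequality then gives $\sum_nq_i(n)^2\gtrsim T_i$, which proves the claim.

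In the last block, after an impulse, $(1-\tau)z+y$ stays equal to $\tau$, while $y-z$ is multiplied by $(1-\tau)^2$ at each step. Since $\tau_rN=K\to\infty$, we get $k_{2r}(t)=(1+o(1))\tau_r/2$ uniformly for $t\ge N/4$. By \eqref{eq:pulse}, all but a fraction $o(1)$ of the sum of $p_{2r-1}$ lies before time $N/4$. Together with (B1), this yields
\[
q_{2r}(t)=(1+o(1))Z\quad\text{uniformly for }N/2\le t\le N,\qquad Z=\frac{\tau_r}{2}\sum_np_{2r-1}(n),
\]
and $Z,1/Z\lesssim1$.

The network is time invariant, and $q_{2r}$ is homogeneous of degree $\nu$ in the height of the impulse. So on the task, the output $q_{2r}/Z$ at step $N$ equals $\chi(a_k)^\nu+o(1)$. The network is light and has $\lesssim1$ units.

\paragraph{The gain.}
Apply noise bounded by $1$. By (B3), the first-order changes in block $1$ are $\lesssim K$. Suppose that the same holds for block $i<2r$. The change of $p_i$ is $2q_i\,\delta q_i$, and the sum of its absolute values over time is $\lesssim KT_i$. By (B1), it moves the units of block $i+1$ by $\lesssim K$. By (B3), so does the noise within that block. As $r$ is fixed, the gain is $\lesssim K$. Lemma~\ref{lem:compile} completes the proof. \qed

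\section{Proof of Theorem \ref{thm:univ}}
\label{app:univ}

We may assume $L\ge2$ and $\epsilon\le1$, and it suffices to reach accuracy $6\epsilon$. Let $K=N^{1/(2r-1)}\ge2$ and $T_i=K^i$. Note that $r=O(\log N)$. The time scales will be
\[
1,\ 1/T_2,\ 1/T_4,\ \dots,\ 1/T_{2r-2}.
\]

We build an ideal network whose $\bz$-units have gate $1$ and copy the $\by$-units. A $\by$-unit can thus read the current input and all $\by$-units at the previous step. Noise in the copies only adds noise $\lesssim1$ to the $\by$-units, so we do not mention the copies again. Units with gate $1$ are called \emph{fast}.

Put $x_n={\bf 1}+\bu_n\in[1,2]^{d_u}$ for $n\ge1$, and $x_n=0$ for $n\le0$. We first make all past inputs available with gain $\lesssim K$. We then compute $o_n$ from them by a shallow circuit of $1$-Lipschitz functions.

\subsection{Delay lines}

We treat each coordinate of $x$ separately. Let $m=\lceil\log_2K\rceil\le K$.

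\paragraph{Registers.}
For $1\le i\le2r-1$, a \emph{register of level $i$} with input $p$ is a variable that obeys
\begin{equation}
\label{eq:reg}
\xi_i(n)=(1-1/T_i)\,\xi_i(n-1)+\big(p(n)+e(n)\big)/T_{i-1}.
\end{equation}
For odd $i$, it is a unit with gate $1/T_{i-1}$ and $F=(1-1/K)\xi_i(n-1)+p(n)$. For even $i$, it is $K$ times a unit with gate $1/T_i$ and $F=p(n)$.

Behind this unit we place a chain of $m$ fast linear units. Each has weight $1$ if $i$ is odd, and weight $K^{1/m}\le2$ if $i$ is even. In both cases, another unit can read $\xi_i(n-m-1)$ at step $n$. Noise $\lesssim1$ in the register and its chain, acting during any set of steps, changes the register and the value read by $\lesssim K$.

\paragraph{Channels.}
Let $k+m+1\le n^*\le N$. We construct a fast unit that equals $x_k$ at step $n^*$ and zero at all other steps. Take one new register of each level, and define
\[
n_1=k,\qquad n_{i+1}=n_i+m+\lceil T_i\rceil .
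\]
The input of register $1$ is $x_n$, switched on only at step $k$. Thus $\xi_1(n_1)=x_k$. The input of register $i+1$ is $c_i\,\xi_i(n-m-1)$, switched on for $n_i+m+1\le n\le n_{i+1}$.

Register $i$ receives no input after step $n_i$, and only its values from step $n_i$ on are read. By \eqref{eq:reg}, $\xi_{i+1}(n_{i+1})=c_i\gamma_i\,\xi_i(n_i)$, where
\[
\gamma_i=\frac1{T_i}\sum_{s=0}^{\lceil T_i\rceil-1}\Big(1-\frac1{T_i}\Big)^{s}\Big(1-\frac1{T_{i+1}}\Big)^{\lceil T_i\rceil-1-s}\in\Big[\frac14,\,2\Big].
\]
We choose $c_i=1/\gamma_i$, so that $\xi_i(n_i)=x_k$ for every $i$.

Let $i\le2r-1$ be the largest level with $n_i+m+1\le n^*$, and put $s=n^*-m-1-n_i$. Then $s\le3T_i$. This follows from the maximality of $i$ if $i<2r-1$, and from $T_{2r-1}=N$ otherwise. The output unit of the channel is switched on only at step $n^*$. It reads register $i$ with weight $(1-1/T_i)^{-s}\le64$, and so takes the value $x_k$.

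All states in a channel are bounded by an absolute constant. The coefficient from $\xi_i(n_i)$ to $\xi_{i+1}(n_{i+1})$ is exactly one. Hence, under noise $\lesssim1$,
\[
|\delta\xi_{i+1}(n_{i+1})-\delta\xi_i(n_i)|\lesssim K .
\]
The errors therefore add over the $O(\log N)$ levels, and $|\delta\xi_i(n_i)|\lesssim K$ uniformly in $i$ and $r$. At any other step, the change of a unit is a bounded multiple of one of these changes, plus a term $\lesssim K$. The channel thus has gain $\lesssim K$.

\paragraph{All lags.}
For each $0\le j<N$, we provide a unit that holds $x_{n-j}$ at every step $n\le N$. Let $\ell=\lceil\log_2N\rceil$. For $j\le\ell+m$, use a chain of fast copying units. For larger $j$, use one channel for each $k\le N-j$, with $n^*=k+j-\ell$. Combine their outputs by a complete binary tree of depth $\ell$, whose nodes are fast units that take maxima. Unused leaves are zero. At each step at most one channel output is nonzero, and all are nonnegative. So the root holds $x_{n-j}$. We replace the maxima by admissible functions in \S\ref{app:assemble}.

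\subsection{A shallow circuit for the output}

A \emph{circuit} is an acyclic graph in which each non-input node applies a function of at most two arguments that is $1$-Lipschitz for the maximum norm. Its inputs are the coordinates of the window $x=(x_{n-N+1},\dots,x_n)$, and $x_{n-j}$ has \emph{age} $j$. The \emph{height} of a node or input is the length of the longest path from it to the output.

\begin{lemma}
\label{lem:circuit}
There is a circuit, independent of $n$, of size $N^{O(1)}$ and depth $O(\log^2N)$, whose output $\Psi$ satisfies $|L\Psi(x)-o_n|\le4\epsilon$ for all inputs and all $1\le n\le N$. An input of age $j$ has height $O(j+1)$, and all values lie in $[-1/2,9/2]$.
\end{lemma}

\begin{proof}
\emph{An automaton.} Let $Q$ be an $\epsilon N^{-p-1}$-net of the state cube, of size $N^{O(1)}$, that contains $\phi_0$. Let $A$ be an $(\epsilon/L)$-net of $[0,1]^{d_u}$, and let $O$ be an $\epsilon$-net of $[-1,1]$, both of bounded size.

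Consider the automaton with states $Q$, initial state $\phi_0$ and alphabet $\Sigma=({\bf 1}+A)\cup\{0\}$. The letter ${\bf 1}+a$ applies $f(\cdot,a)$ and rounds to $Q$. The letter $0$ does nothing. For a word $w$, let $\hat o(w)$ be the value of $o$ at the final state, rounded to $O$. Removing the rounding errors one at a time and using (H2), we see that $\hat o(w)$ is within $2\epsilon$ of the true output on the inputs encoded by the nonzero letters of $w$.

Define
\[
\Psi(x)=\min_{w\in\Sigma^N}\big(\hat o(w)/L+\|x-w\|\big).
\]
Rounding $x$ to a word $w$ and using (H1) gives $L\Psi(x)\le o_n+4\epsilon$. If $w$ has its zeros in the same places as $x$, then (H1) gives $\hat o(w)+L\|x-w\|\ge o_n-2\epsilon$. For every other word $\|x-w\|\ge1$, and this expression is at least $L-1\ge o_n$. Hence $|L\Psi(x)-o_n|\le4\epsilon$.

\emph{Inputs of age at least $\ell$.} We give an empty minimum the value $4$. For an interval $I$ of positions, let $\Delta_I(q,q')$ be the minimum of $\|x_I-w\|$ over the words $w\in\Sigma^I$ that lead from $q$ to $q'$. If $I'$ directly follows $I$, then
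\begin{equation}
\label{eq:merge}
\Delta_{I\cup I'}(q,q'')=\min_{q'\in Q}\max\big(\Delta_I(q,q'),\Delta_{I'}(q',q'')\big).
\end{equation}

For $i\ge1$, let block $i$ consist of the ages in $[i\ell,(i+1)\ell)$. Since $|\Sigma|^\ell=N^{O(1)}$, the table $\Delta$ of a block can be computed from its definition in polynomial size and depth $O(\ell)$. The same holds for one merge \eqref{eq:merge}.

Merge the blocks in each group $2^l\le i<2^{l+1}$ by a balanced tree. Then merge the groups one after another, from the oldest to the newest. Block $i$ passes through $O(1+\log i)$ merges. Call the resulting table $\Delta_{\rm old}$.

\emph{Recent inputs.} For $y\in O$ and $w\in\Sigma^\ell$, let $E_\ell(y,w)$ be the minimum of $\Delta_{\rm old}(\phi_0,q)$ over those $q$ from which $w$ leads to the rounded output $y$. This takes depth $O(\ell)$. For $j=\ell-1,\dots,0$ and $w\in\Sigma^j$, put
\[
E_j(y,w)=\min_{a\in\Sigma}\max\big(E_{j+1}(y,aw),\ \|x_{n-j}-a\|\big).
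\]
Each of these stages has bounded depth and polynomial size. The value $E_0(y)$ is the distance from $x$ to $\{w:\hat o(w)=y\}$, or $4$ if this set is empty. As $\Psi\le5/2$, empty sets play no role, and $\Psi=\min_{y\in O}(y/L+E_0(y))$.

An input of age $j<\ell$ has height $O(j+1)$. An input of age $j$ in block $i$ has height $O(\ell(1+\log i))$. This is both $O(j)$ and $O(\log^2N)$.
\end{proof}

\subsection{Assembling the network}
\label{app:assemble}

\paragraph{Running the circuit without delay.}
Choose an integer constant $c$ such that inputs of age $j$ have height at most $c(j+1)$. Assign each non-input node to the \emph{band} $t=\lfloor\text{height}/c\rfloor$. A node of band $t$ depends only on inputs of age at least $t$. By composing the functions within its band, we write it as a $1$-Lipschitz function of at most $2^c$ arguments. Each argument is an input or a node of a higher band.

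Give every node a fast unit. At step $n-t$, this unit is to hold the value of the node for the window that ends at $n$. A node of band $t'>t$ was computed $t'-t$ steps earlier, and is supplied through a chain of copying units. An input of age $j$ is needed with lag $j-t\ge0$. It is read directly if $j=t$, and from the delay line with lag $j-t-1$ otherwise. These connections do not depend on $n$.

From each node other than the output, subtract its value on the zero window, and adjust the functions that read it. They remain $1$-Lipschitz, and all values stay in $[-5,5]$. At steps $n-t\le0$, a node of band $t$ sees only zero inputs, so its value is now zero. This agrees with the zero initial state. The output node has band $0$, so its unit holds $\Psi(x)$ at every step $1\le n\le N$.

\paragraph{Smoothing.}
It remains to bring these functions, and the maxima in the delay lines, into the form \eqref{eq:ideal}. Each has a bounded number of arguments. Restrict it to the cube with side $[-6,6]$, and extend it by reflection to a periodic $1$-Lipschitz function.

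Its Fej\'er mean of degree $D$ in each variable is an average of translates. It is therefore $1$-Lipschitz, and it is within $O(D^{-1/2})$ of the function. It is also a sum of $D^{O(1)}$ sines of affine functions, with bounded coefficients and frequencies $O(D)$.

Outside the channels, the network is acyclic, all its units are fast and $1$-Lipschitz, and every path has $O(\log^2N)$ units. Errors thus add along paths. For a suitable $D\lesssim1$, the accumulated error at every unit is at most $\epsilon/L$, so all arguments stay in $[-6,6]$. With output weight $L$, the ideal network approximates $o_n$ within $5\epsilon$.

\paragraph{Conclusion.}
Noise adds along these paths in the same way. The gain of the whole network therefore exceeds that of the channels by $\lesssim1$, and so is $\lesssim K$. The network is light and has $N^{O(1)}$ units. Its gates take the $r$ values listed at the start of this section, one of which is $1$. Lemma~\ref{lem:compile} now gives a LEM with these time scales, with $\eta\lesssim1$ and $\Gamma\lesssim K$, and with error at most $5\epsilon+1/N\le6\epsilon$. \qed

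\end{document}
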